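\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,bm,mathrsfs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cW}{{\cal W}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cP}{{\cal P}}
\newcommand{\ds}{d^{\text s}}
\newcommand{\dop}{d^{\text o}}
\newcommand{\seeapp}[1]{\noindent\textbf{\itshape Proof:} See Appendix~\ref{#1}.\hfill$\Box$}

\begin{document}

\title{MAC Wiretap Channels with Confidential and Open Messages: Secure Degrees of Freedom Region for Almost All Gaussian Vector Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the Gaussian vector multiple access wiretap (MAC-WT) channel, in which $K$ users send secret and open messages to a receiver (Bob) with $B$ antennas while an eavesdropper (Eve) listens with $E$ antennas. The channel matrices are real or complex, constant, and known to all terminals. For any number of users, any numbers of antennas, and almost all channel matrices, we determine the entire secure degrees of freedom (s.d.o.f.) region. It is a rational polytope, described by a finite linear program that depends only on the numbers of antennas. For $K>\max\{B,E\}$ single-antenna users, the sum s.d.o.f. equals $\big(\frac1B+\frac1{K-E}-\frac1K\big)^{-1}$, and attaining it leaves no degrees of freedom for open messages. The converse extracts subspaces from an arbitrary code. The coding scheme makes each constant channel gain behave like a polynomial chosen by the designer.
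\end{abstract}

\section{Introduction}

Physical layer security uses the difference between the channels of a legitimate receiver (Bob) and an eavesdropper (Eve) to protect messages without secret keys \cite{wyner,ck}. With one transmitter, the secrecy capacity of the Gaussian channel is known for all numbers of antennas \cite{khisti,oggier}. In an uplink, however, the transmit antennas belong to users who encode independently and cannot beamform jointly away from Eve. This leads to the multiple access wiretap (MAC-WT) channel \cite{tekin1,tekin2}. Even the pre-log factors of its optimal rates, i.e., the secure degrees of freedom (s.d.o.f.), have been found only for particular antenna configurations. We review these results first.

For two users that have the same number of antennas as Bob, Mukherjee and Ulukus found the sum s.d.o.f. against an Eve with any number of antennas \cite{mukherjee}. Nafea and Yener solved the multi-antenna channel with one user and one cooperative jammer \cite{nafea}. The different problem in which Eve's channel is unknown and varies arbitrarily was treated in \cite{he}.

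For $K$ users and a single antenna at every terminal, \cite{bagheri} achieved a sum s.d.o.f. of $(K-1)/K$. Xie and Ulukus proved that the optimum is $\frac{K(K-1)}{K(K-1)+1}$ for almost all gains \cite{xie1}, and later obtained the whole region \cite{xie2}. To the best of our knowledge, the problem has remained open beyond these cases, even for three single-antenna users, a single-antenna Bob, and a two-antenna Eve.

Xu \emph{et al.} considered the general model, with any numbers of users and antennas and with both a secret and an open message at each user. They derived achievable regions for the discrete memoryless (DM) and Gaussian vector (GV) channels and designed precoders for Gaussian inputs \cite{xu1,xu2,xu3}. These works leave open how far the regions are from the optimum, and how secret and open rates trade off under optimal coding.

In this paper, we answer both questions at high power for almost all GV MAC-WT channels with constant and globally known matrices. The contributions are as follows.

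$\bullet$ Theorem~\ref{th_main} gives the region of all $2K$ secret and open degrees of freedom for any numbers of users and antennas. Its converse holds for every channel. The proof applies the Harder--Narasimhan filtration \cite{hn} to the entropies of a code. Related subspace conditions govern the finiteness of the entropy inequalities in \cite{ajn}.

$\bullet$ We give a matching scheme. It uses the monomial constellations of \cite{cj,motahari} and the aligned jamming of \cite{xie1}. The new step is to factor each channel gain into a designed polynomial, evaluated at a common point, and a number that the constellation absorbs. The simplest instance has the partial fraction structure of cross subspace alignment \cite{jia}. The general case rests on two rank results, Lemmas~\ref{le_cover} and~\ref{le_rank}.

$\bullet$ Theorem~\ref{th_simo} makes the region explicit for single-antenna users. Theorem~\ref{th_sum} gives the trade-off between the secret and open sums in closed form, for single-antenna users and for users whose antenna numbers are not too large.

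Notations: $\F$ is $\mathbb R$ or $\mathbb C$, with $\rho=1$ or $\rho=2$, respectively. We write $\cK=\{1,\cdots,K\}$, $\overline\cS=\cK\setminus\cS$, and $[\cdot]^+=\max(\cdot,0)$. A linear map has \emph{full rank} if it is injective or surjective. A property holds \emph{generically} if it holds outside a proper algebraic subset. ``Almost all'' refers to Lebesgue measure. $\cP_m$ is the space of polynomials in $x$ of degree less than $m$ over a field of characteristic zero, with $\cP_0=\{0\}$. Logarithms are base $2$.

\section{GV MAC-WT Channel}

In this section, we describe the channel and then give the auxiliary results needed for the achievability proof.

\subsection{GV MAC-WT Channel Model}

User $k$, Bob, and Eve have $T_k$, $B$, and $E$ antennas, and $T=\sum_kT_k$. The outputs are
\begin{equation}
\bm Y=\sum_{k\in\cK}\bm H_k\bm X_k+\bm N_{\text B},\qquad
\bm Z=\sum_{k\in\cK}\bm G_k\bm X_k+\bm N_{\text E},
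\end{equation}
where $\bm X_k\in\F^{T_k}$ and the noises are white Gaussian with unit variance. The matrices $\bm H=[\bm H_1\cdots\bm H_K]$ and $\bm G=[\bm G_1\cdots\bm G_K]$ are constant and known to all terminals. The stacked input is $\bm X\in\F^T$.

User $k$ has a secret message $M_k^{\text s}$ and an open message $M_k^{\text o}$, of rates $R_k^{\text s}$ and $R_k^{\text o}$. All messages are uniform and independent. Using private randomness, each user maps its messages to a codeword of length $n$ and energy at most $nP$. A rate tuple is achievable if Bob can decode all messages with vanishing error probability while $\frac1nI(M_\cK^{\text s};\bm Z^n)\to0$. Strong secrecy requires $I(M_\cK^{\text s};\bm Z^n)\to0$.

The s.d.o.f. region $\mathscr D(\bm H,\bm G)$ consists of all limit points $(\ds_k,\dop_k)_{k\in\cK}$, as $P\to\infty$, of achievable rate tuples divided by $\frac\rho2\log P$.

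\subsection{Subspace Configurations}

A \emph{configuration} is a collection of subspaces
\begin{equation}\label{config}
\cW_k\subseteq\cU_k\subseteq\F^{T_k},\qquad
\sum_k\bm H_k\cW_k\subseteq\cV\subseteq\F^B,\qquad
\cJ\subseteq\ker\bm G\cap(\cU_1\times\cdots\times\cU_K).
\end{equation}
One may think of $\cU_k$ as the directions used by user $k$ and of $\cW_k$ as its jamming directions. Then $\cV$ is jammed at Bob and $\cJ$ is invisible to Eve. The \emph{type} of a configuration is the vector $(w_\cK,u_\cK,v,j)$ of the dimensions of $\cW_k$, $\cU_k$, $\cV$, and $\cJ$. Let $\Pi(\bm H,\bm G)$ be the convex hull of the finitely many types that occur.

\begin{lemma}\label{le_chain}
There is a polytope $\Pi$, depending only on $(T_1,\cdots,T_K,B,E)$, such that $\Pi(\bm H,\bm G)=\Pi$ for almost all channels. Every rational point of $\Pi$ is the average of some types $e_1,\cdots,e_N$ with the following property. For almost all channels, there are configurations $(\cW_k(\tau),\cU_k(\tau),\cV(\tau),\cJ(\tau))$ of type $e_\tau$, non-increasing in $\tau$ under inclusion, for which the maps
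\begin{equation}\label{fullrank}
\cJ(\tau)\to\bigoplus_{k\in\cS}\cU_k(\tau)/\cW_k(\tau),\qquad
\bigoplus_{k\in\cS}\cU_k(\tau)/\cW_k(\tau)\to\F^B/\cV(\tau),
\end{equation}
induced by the coordinate projections and by $\bm H$, have full rank for all $\tau$ and all $\cS\subseteq\cK$.
\end{lemma}
\seeapp{ap_chain}

\begin{remark}
The polytope $\Pi$ can be computed with integer arithmetic. Configurations are subrepresentations of the quiver with arrows $\cW_k\to\cU_k$, $\cW_k\to\cV$, and $\cJ\to\cU_k$. Its Euler form is
\[
\langle e,e'\rangle=vv'+jj'+\sum_k\big(w_kw_k'+u_ku_k'-w_ku_k'-w_kv'-ju_k'\big).
\]
Write $e\hookrightarrow a$ if a generic complex representation of dimension vector $a$ has a subrepresentation of dimension vector $e$. Clearly $a\hookrightarrow a$. For other $0\le e\le a$, Schofield \cite{schofield} showed that $e\hookrightarrow a$ if and only if $\langle e',a-e\rangle\ge0$ for all $e'\hookrightarrow e$. By Appendix~\ref{ap_chain}, $\Pi$ is the convex hull of all $e\hookrightarrow(T_\cK,T_\cK,B,[T-E]^+)$.
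\end{remark}

\subsection{Ranks of Polynomial Matrices}

Our scheme multiplies signals by polynomials, which give only Toeplitz blocks. The next lemma shows that such blocks attain the same rank as arbitrary ones.

\begin{lemma}\label{le_cover}
Consider a bipartite graph with nonnegative integer node weights such that $m_a\le m_b$ for every edge from a left node $a$ to a right node $b$. Put a generic polynomial $p_{ba}$ of degree at most $m_b-m_a$ on each edge. Then the rank of
\[
\bigoplus_a\cP_{m_a}\to\bigoplus_b\cP_{m_b},\qquad (f_a)_a\mapsto\Big(\sum_ap_{ba}f_a\Big)_b,
\]
equals the minimum weight of a vertex cover.
\end{lemma}
\seeapp{ap_rank}

A \emph{weighted space} $\cA$ is a vector space with a basis whose elements $a$ have weights $m_a\in\{0,\cdots,N\}$. Let $\cA(\tau)$ be the span of the elements of weight at least $\tau$. Let $\cP(\cA)=\bigoplus_a\cP_{m_a}$, which has dimension $\sum_{\tau=1}^N\dim\cA(\tau)$.

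In a matrix from $\cA$ to $\cB$, we call position $(b,a)$ a \emph{link} if $m_a\le m_b$. A linear map is \emph{filtered} if it sends each $\cA(\tau)$ into $\cB(\tau)$, i.e., if its matrix vanishes off the links. A polynomial matrix is \emph{admissible} if it vanishes off the links and has degree at most $m_b-m_a$ at link $(b,a)$. It then maps $\cP(\cA)$ into $\cP(\cB)$.

\begin{lemma}\label{le_rank}
Let $\bm D_k:\cA_0\to\cB_k$ and $\bm A_k:\cA_k\to\cB_k$, $k\in\cK$, be filtered maps, with each $\bm A_k$ injective. Define
\[
\Phi_\cS\big(f_0,(f_k)_{k\in\cS}\big)=(\bm D_kf_0+\bm A_kf_k)_{k\in\cS}.
\]
Assume that $\Phi_\cS:\cA_0(\tau)\oplus\bigoplus_{k\in\cS}\cA_k(\tau)\to\bigoplus_{k\in\cS}\cB_k(\tau)$ has full rank for all $\cS\subseteq\cK$ and $1\le\tau\le N$. If $\bm D_k$ and $\bm A_k$ are replaced by generic admissible polynomial matrices, then $\Phi_\cS:\cP(\cA_0)\oplus\bigoplus_{k\in\cS}\cP(\cA_k)\to\bigoplus_{k\in\cS}\cP(\cB_k)$ has full rank for all $\cS\subseteq\cK$.
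\end{lemma}
\seeapp{ap_rank}

\section{Secure Degrees of Freedom Region of the GV MAC-WT Channel}

In this section, we first explain the scheme on a small example. We then give the general region and two special cases.

\subsection{Motivations of the Coding Scheme}

Take three single-antenna users, $B=1$, and $E=2$. The sum secrecy rate of Gaussian inputs in \cite{xu1} is a difference of two log-determinants, and it stays bounded for a generic channel of this size.

Scale the inputs so that $\ker\bm G$ is spanned by $(1,1,1)$, and let $h_k$ be Bob's gains. Pick a number $\theta$ and set $\gamma_k=h_k(\theta-k)$. User $k$ sends
\[
X_k=S_k+(\theta-k)(J_k+\theta J_k'),
\]
where $S_k$ is secret and $J_k,J_k'$ are jamming symbols. The constellation is nearly closed under addition and under multiplication by the $\gamma_k$, but not under multiplication by $\theta$.

Adding the same quadratic $f(\theta)$ to all three inputs is invisible to Eve. It changes the secrets by $(f(1),f(2),f(3))$, and such vectors span all three dimensions. The secrets are therefore hidden. Bob receives
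\[
\sum_{k=1}^3\frac{\gamma_kS_k}{\theta-k}+\sum_{k=1}^3\gamma_kJ_k+\theta\sum_{k=1}^3\gamma_kJ_k'
\]
plus noise. Three of these five independent directions carry secrets, which suggests a sum s.d.o.f. of $3/5$. Theorem~\ref{th_sum} confirms that this is the exact value.

\subsection{Secure Degrees of Freedom Region}

For a polytope $\Pi'$, let $\mathscr R(\Pi')$ be the set of nonnegative tuples $(\ds_k,\dop_k)_{k\in\cK}$ for which some $(w_\cK,u_\cK,v,j)\in\Pi'$ satisfies
\begin{equation}\label{region}
\left\{
\begin{array}{l}
\ds_k+\dop_k\le u_k-w_k,\quad\forall~k\in\cK,\\
\sum_{k\in\cK}(u_k-w_k)+v\le B,\\
\sum_{k\in\cK}\ds_k\le j.
\end{array}\right.
\end{equation}

\begin{theorem}\label{th_main}
Let $K,T_1,\cdots,T_K,B,E$ be any positive integers. For every channel, $\mathscr D(\bm H,\bm G)\subseteq\mathscr R(\Pi(\bm H,\bm G))$. For almost all channels,
\[
\mathscr D(\bm H,\bm G)=\mathscr R(\Pi),
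\]
and this region is also achieved under strong secrecy.
\end{theorem}
\seeapp{ap_main}

\begin{remark}
The constraints in (\ref{region}) apply only to the average type. A configuration in the mixture may overload Bob or expose its data to Eve, so the region cannot be reached by time sharing between configurations. In the example, all users jam with weight $2/5$, all send data with weight $1/5$, and all are silent with weight $2/5$.
\end{remark}

For single-antenna users, the region takes the following form.

\begin{theorem}\label{th_simo}
Let $T_k=1$ for all $k$. For almost all channels, $\mathscr D(\bm H,\bm G)$ consists of the nonnegative tuples for which some $u_1,\cdots,u_K$ satisfy
\begin{equation}\label{simo}
\left\{
\begin{array}{ll}
\ds_k+\dop_k\le u_k\le1,&\forall~k\in\cK,\\
\sum_{k\in\cS}u_k+\sum_{k\in\overline\cS}(\ds_k+\dop_k)\le B,&\forall~\cS\subseteq\cK,~|\cS|\le B,\\
\sum_{k\in\cK}\ds_k\le\sum_{k\in\overline\cS}u_k,&\forall~\cS\subseteq\cK,~|\cS|\le E.
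\end{array}\right.
\end{equation}
\end{theorem}
\seeapp{ap_special}

If $K\ge2$, $B=E=1$, and there are no open messages, the best choice is $u_k=1-\sum_{i\ne k}\ds_i$. Then (\ref{simo}) reduces to $\ds_k+(K-1)\sum_i\ds_i\le K-1$ for all $k$, which is the region of \cite{xie2}.

Reference \cite{xu2} asked how much open information can accompany the maximum sum secrecy rate, and answered this within its achievable region for a given input distribution. The next theorem answers it in degrees of freedom over all codes.

\begin{theorem}\label{th_sum}
Let $T>\max\{B,E\}$. Assume that either $T_k=1$ for all $k$, or
\begin{equation}\label{small}
T\max_kT_k\le\min\{B(T-B),\,E(T-E)\}.
\end{equation}
For almost all channels, the attainable sums $\ds=\sum_k\ds_k$ and $\dop=\sum_k\dop_k$ are exactly the nonnegative pairs with
\begin{equation}\label{tradeoff}
\ds+\dop\le B,\qquad\frac{\ds}{T-E}+\Big(\frac1B-\frac1T\Big)(\ds+\dop)\le1.
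\end{equation}
In particular, the sum s.d.o.f. is $\big(\frac1B+\frac1{T-E}-\frac1T\big)^{-1}$.
\end{theorem}
\seeapp{ap_special}

Under these assumptions, a fraction $1-E/T$ of the traffic can be secret while Bob still receives all $B$ degrees of freedom. This holds even if Eve has more antennas than Bob. Further secrecy reduces the total, and at the maximum sum s.d.o.f. we must have $\dop=0$.

\section{Conclusions}

We determined the s.d.o.f. region of almost all GV MAC-WT channels with secret and open messages, for any numbers of users and antennas and with constant, globally known matrices. The result concerns the pre-log factors only. It does not give the capacity region at finite power, and on an exceptional null set of channels it gives only an outer bound.

\appendices

\section{Proof of Lemma~\ref{le_chain}}\label{ap_chain}

We use an incidence variety, as in \cite{schofield,bct}, and an uncrossing argument familiar from submodule polytopes \cite{bkt}.

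Describe $\ker\bm G$ by a basis matrix $\bm D$ of size $T\times[T-E]^+$, with row blocks $\bm D_k$. A property of $(\bm H,\ker\bm G)$ holds for almost all $(\bm H,\bm G)$ if and only if it holds for almost all $(\bm H,\bm D)$. In these coordinates, the last condition in (\ref{config}) reads $\bm D_k\cJ\subseteq\cU_k$ for all $k$.

We first work over $\mathbb C$. Let $\Omega$ be the space of pairs $(\bm H,\bm D)$. For a candidate type $e$, let $\Omega_e$ be the variety of such pairs together with a configuration of type $e$. Once the subspaces are fixed, the conditions on $(\bm H,\bm D)$ are linear. Hence $\Omega_e$ is a vector bundle over a product of flag varieties. It is irreducible, and its image in $\Omega$ is closed. Let $\cal E$ be the set of types for which the image is all of $\Omega$. A generic channel has exactly the types in $\cal E$. Define $\Pi$ as the convex hull of $\cal E$.

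For fixed subspaces, the maps in (\ref{fullrank}) can be prescribed arbitrarily by choosing $(\bm H,\bm D)$. The locus where one of them fails to have full rank is thus a proper closed subset of $\Omega_e$. If $\dim\Omega_e\le\dim\Omega$, its image misses a generic channel. If $\dim\Omega_e>\dim\Omega$, every nonempty fiber of $\Omega_e\to\Omega$ is infinite. Therefore, for a generic channel, a configuration that is the only one of its type has all the full rank properties.

Now take a rational point of $\Pi$. Among the distributions on $\cal E$ with this mean, choose one that maximizes the mean of $|e|^2$, where $|e|$ is the sum of the entries of $e$. This is a rational linear program that does not involve the channel, so the distribution may be taken rational.

Suppose two configurations with types $e,e'$ in its support are not nested. Their componentwise sum and intersection are configurations, with types $e_+$ and $e_-$ satisfying
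\[
e_++e_-=e+e',\qquad |e_+|>\max\{|e|,|e'|\}.
\]
Moving a small mass from $e,e'$ to $e_+,e_-$ preserves the mean and increases the objective, a contradiction. The argument also applies when $e=e'$. Hence these configurations form a chain, and each is the only one of its type. Listing them with multiplicities proportional to their probabilities gives $e_1,\cdots,e_N$.

Finally, let $\F=\mathbb R$. Almost every real channel is generic in the above sense, and complexification shows $\Pi(\bm H,\bm G)\subseteq\Pi$. A complex configuration that is unique of its type is invariant under conjugation, and so comes from a real one. The chain above is therefore real. In particular, $\Pi(\bm H,\bm G)$ contains the vertices of $\Pi$, and the two polytopes are equal.

\section{Proofs of Lemma~\ref{le_cover} and Lemma~\ref{le_rank}}\label{ap_rank}

\subsection{Proof of Lemma~\ref{le_cover}}

The rank is at most the weight of any vertex cover. For the reverse inequality, one choice of polynomials suffices.

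By the max-flow min-cut theorem, there are integers $\phi_\ell\ge0$ on the edges $\ell$ whose sum is the minimum cover weight and whose sum at each node $c$ is at most $m_c$. By alternately adding and subtracting along cycles, we may assume that the edges with $\phi_\ell>0$ form a forest.

We construct sets of rational numbers $I_c$ and $F_\ell$, with $|I_c|=m_c$ and $|F_\ell|=\phi_\ell$, such that
\begin{itemize}
\item $F_\ell\subseteq I_a\subseteq I_b$ for every forest edge $\ell$ from $a$ to $b$;
\item the sets $F_\ell$ of the edges at any one node are disjoint.
\end{itemize}
At a root $c$ of each tree, choose $I_c$ and the incident sets $F_\ell$ freely. Suppose a new node $c'$ is reached from $c$ through $\ell$. If $c'$ is a right node, choose $I_{c'}\supseteq I_c$. If it is a left node, choose $F_\ell\subseteq I_{c'}\subseteq I_c$, which is possible since $\phi_\ell\le m_{c'}\le m_c$. Then place the sets of the other edges at $c'$ disjointly in $I_{c'}\setminus F_\ell$.

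Let $\pi_c=\prod_{\alpha\in I_c}(x-\alpha)$. Put $p_{ba}=\pi_b/\pi_a$ on the forest edges and $p_{ba}=0$ elsewhere. The polynomials $\pi_c/(x-\alpha)$, $\alpha\in I_c$, form a basis of $\cP_{m_c}$, which we label $(c,\alpha)$. Multiplication by $p_{ba}$ sends $(a,\alpha)$ to $(b,\alpha)$.

The matrix of the map thus has entries $0$ and $1$, and its support graph is a disjoint union over $\alpha$ of forests. The pairs $\{(a,\alpha),(b,\alpha)\}$ with $\alpha\in F_\ell$ form a matching of size $\sum_\ell\phi_\ell$. A forest has at most one perfect matching, so the corresponding minor is $\pm1$. This proves the lemma.

\subsection{Proof of Lemma~\ref{le_rank}}

The hypothesis passes to subsets of users, so it suffices to treat $\cS=\cK$. Form the bipartite graph whose left nodes are the basis elements of $\cA_0,\cdots,\cA_K$, whose right nodes are those of $\cB_1,\cdots,\cB_K$, and whose edges are the links. By Lemma~\ref{le_cover}, we must show that every vertex cover weighs at least as much as one of the two sides.

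Fix a cover. Let $t_k-1$ be the largest weight of a node of $\cB_k$ outside it, with $t_k=0$ if there is none. Let $t_0=\max_{k\in\cK}t_k$. Write $\cA[<t]$ and $\cA[\ge t]$ for the total weight of the basis elements with weights in the indicated range. The cover has weight at least
\begin{equation}\label{cover}
\sum_{k=0}^K\cA_k[<t_k]+\sum_{k=1}^K\cB_k[\ge t_k].
\end{equation}
If $\sum_{k=0}^K\cA_k[<t_k]\ge\sum_{k=1}^K\cB_k[<t_k]$, then (\ref{cover}) is at least the weight of the right side.

Otherwise, we use $\cA[<t]=\sum_{1\le\tau<t}\dim\cA(\tau)/\cA(t)$. There is a $\tau\in\{1,\cdots,N\}$ such that $\cS=\{k\in\cK:t_k>\tau\}$ is nonempty and
\[
\sum_{k\in\cS\cup\{0\}}\dim\cA_k(\tau)/\cA_k(t_k)<\sum_{k\in\cS}\dim\cB_k(\tau)/\cB_k(t_k).
\]
The given map $\Phi_\cS$ induces a map between these quotients, so it is not surjective at level $\tau$. By hypothesis, it is injective at level $\tau$.

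It follows that $\Phi_\cK$ is injective on $\bigoplus_{k=0}^K\cA_k(t_k)$. Indeed, the components of a kernel element indexed by $\cS\cup\{0\}$ vanish by what we just proved. The others then vanish because each $\bm A_k$ is injective.

For every $\sigma$, the map $\Phi_\cK$ therefore embeds $\bigoplus_{k=0}^K\cA_k(\max\{\sigma,t_k\})$ in $\bigoplus_{k=1}^K\cB_k(\max\{\sigma,t_k\})$. Summing dimensions over $\sigma=1,\cdots,N$ gives
\[
\sum_{k=0}^K\cA_k[\ge t_k]\le\sum_{k=1}^K\cB_k[\ge t_k].
\]
Hence (\ref{cover}) is at least the weight of the left side, and the lemma follows.

\section{Proof of Theorem~\ref{th_main}}\label{ap_main}

\subsection{Converse}

\subsubsection{Normalized Entropies}

Fix a point of $\mathscr D(\bm H,\bm G)$. Choose a sequence of powers $P\to\infty$ and one code for each power, such that the normalized rates converge to this point, the error probabilities tend to zero, and $I(M_\cK^{\text s};\bm Z^n)\le n$. Let $M$ denote all the messages.

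For a fixed linear function $\bm A$ of $\bm X$, let $\lfloor\bm A\rfloor$ be the sequence of its $n$ values with every real coordinate rounded down. For any collection $C$ of messages, define
\[
\eta(\bm A|\bm A',C)=\lim\frac{H(\lfloor\bm A\rfloor\,|\,\lfloor\bm A'\rfloor,C)}{\frac\rho2n\log P}.
\]
All limits are taken along one non-principal ultrafilter, so they exist simultaneously and obey the Shannon inequalities.

By the power constraint, $\eta(\bm A)$ is at most the number of coordinates of $\bm A$ over $\F$. If $\bm A$ is a linear function of $\bm A'$, then $\lfloor\bm A\rfloor$ takes $2^{O(n)}$ values given $\lfloor\bm A'\rfloor$, so $\eta(\bm A|\bm A')=0$. Here and below, $O(n)$ is uniform in $P$. We may thus write $\bm A/\cA$ for the image of $\bm A$ under any linear map with kernel $\cA$.

\subsubsection{Rate Constraints}

Put
\[
u_k=\eta(\bm X_k),\quad w_k=\eta(\bm X_k|M),\quad v=\eta(\bm H\bm X|M),\quad z=\eta(\bm G\bm X).
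\]
The rounding error of $\bm H\bm X$ is bounded, so $I(C;\bm Y^n)\le I(C;\lfloor\bm H\bm X\rfloor)+O(n)$. By Fano's inequality, $\eta(\bm H\bm X)-\eta(\bm H\bm X|C)$ then equals the degrees of freedom of $C$. The same holds with $\bm X$ in place of $\bm H\bm X$, since mutual information cannot exceed $H(C)$. Using the independence of the users, we obtain
\begin{equation}\label{conv1}
\ds_k+\dop_k=u_k-w_k,\qquad\sum_k(u_k-w_k)+v=\eta(\bm H\bm X)\le B.
\end{equation}
Also $H(\lfloor\bm G\bm X\rfloor|\bm Z^n)=O(n)$, since the noise has bounded variance. Secrecy therefore gives
\begin{equation}\label{conv2}
z=\eta(\bm G\bm X|M_\cK^{\text s})\le\eta(\bm X|M_\cK^{\text s})=\sum_k(u_k-\ds_k).
\end{equation}

\subsubsection{Extraction of Subspaces}

Let $(\bm A,C)$ be one of $(\bm X_k,M)$, $(\bm X_k,\emptyset)$, $(\bm H\bm X,M)$, and $(\bm G\bm X,\emptyset)$. For a subspace $\cA$ of the space in which $\bm A$ takes values, define
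\[
g(\cA)=\eta(\bm A|\bm A/\cA,C)=\eta(\bm A|C)-\eta(\bm A/\cA|C).
\]
This function is non-decreasing and satisfies $0\le g(\cA)\le\dim\cA$. Submodularity of entropy gives
\[
g(\cA+\cB)+g(\cA\cap\cB)\ge g(\cA)+g(\cB).
\]

For $\tau\in[0,1]$, let $\varphi(\tau)$ be the supremum of $g(\cA)-\tau\dim\cA$. We claim that it is attained. Let $t$ be the largest dimension in which it is approached. If two distinct $t$-dimensional subspaces are within $\delta$ of the supremum, their sum is within $2\delta$ and has larger dimension. This is impossible for small $\delta$. So only one $t$-dimensional subspace is that close, and it attains the supremum. Sums of maximizers are maximizers, so there is a largest maximizer $\cA(\tau)$.

The function $\varphi$ is a maximum of finitely many affine functions, one for each dimension. Inside each linear piece, $\cA(\tau)$ is constant and $\varphi'(\tau)=-\dim\cA(\tau)$. Since $\varphi(0)=\eta(\bm A|C)$ and $\varphi(1)=0$,
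\begin{equation}\label{integral}
\eta(\bm A|C)=\int_0^1\dim\cA(\tau)\,{\text d}\tau.
\end{equation}
For the four choices of $(\bm A,C)$, call these subspaces $\cW_k(\tau)$, $\cU_k(\tau)$, $\cV(\tau)$, and ${\cal Z}(\tau)$, respectively. We show that
\begin{equation}\label{incl}
\cW_k(\tau)\subseteq\cU_k(\tau),\qquad\bm H_k\cW_k(\tau)\subseteq\cV(\tau),\qquad\bm G_k\cU_k(\tau)\subseteq{\cal Z}(\tau).
\end{equation}

Each inclusion involves a source pair $(\bm X_k,C)$ with function $g$, a target pair $(\bm A',C')$ with function $g'$, and a matrix $\bm L\in\{\bm I,\bm H_k,\bm G_k\}$. In each case $C'\subseteq C$. Moreover, $\bm A'-\bm L\bm X_k$ is a linear function of the other inputs $\bm X_{\cK\setminus\{k\}}$, which are independent of $\bm X_k$ given $C$. For any subspaces $\cA$ and $\cB$, it follows that
\begin{align*}
g'(\cB+\bm L\cA)-g'(\cB)&=\eta\big(\bm A'/\cB\,\big|\,\bm A'/(\cB+\bm L\cA),C'\big)\\
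&\ge\eta\big(\bm A'/\cB\,\big|\,\bm X_k/\cA,\bm X_{\cK\setminus\{k\}},C\big)\\
&=\eta\big(\bm L\bm X_k/\cB\,\big|\,\bm X_k/\cA,C\big)\\
&=g(\cA)-g(\cA\cap\bm L^{-1}\cB),
\end{align*}
where $\bm L^{-1}\cB$ is the preimage. Take $\cA$ and $\cB$ to be the largest maximizers for $g$ and $g'$. The last line is then at least
\[
\tau\big(\dim\cA-\dim(\cA\cap\bm L^{-1}\cB)\big)=\tau\big(\dim(\cB+\bm L\cA)-\dim\cB\big).
\]
Thus $\cB+\bm L\cA$ is also a maximizer, so $\bm L\cA\subseteq\cB$. This proves (\ref{incl}).

With $\cJ(\tau)=\ker\bm G\cap\prod_k\cU_k(\tau)$, we have a configuration for every $\tau$, and
\[
\dim\cJ(\tau)\ge\sum_k\dim\cU_k(\tau)-\dim{\cal Z}(\tau).
\]
By (\ref{integral}), the average type is a point $(w_\cK,u_\cK,v,j)\in\Pi(\bm H,\bm G)$ with $j\ge\sum_ku_k-z$. Together with (\ref{conv1}) and (\ref{conv2}), this gives (\ref{region}).

\subsection{Achievability}

We use two known results.

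\emph{Coding theorem} (\cite[Theorem 2]{xu2}, and \cite[Theorem 3]{xu3} for strong secrecy). Consider a DM MAC-WT channel with independent inputs $V_k$ and outputs $Y'$ and $Z'$. The closure of the set of rate tuples achievable under strong secrecy contains all nonnegative tuples with
\begin{equation}\label{dm}
\sum_{k\in\cS}R_k^{\text s}+\sum_{k\in\cS\setminus\cS'}R_k^{\text o}\le\big[I(V_\cS;Y'|V_{\overline\cS})-I(V_{\cS'};Z')\big]^+,\quad\forall~\cS'\subseteq\cS\subseteq\cK.
\end{equation}

\emph{Diophantine bound} (\cite{km} for $\mathbb R$, and \cite{kleinbock} for $\mathbb C$). Almost every point $\bm\zeta\in\F^r$ has the following property. For any distinct monomials $\mu_1=1,\mu_2,\cdots,\mu_L$, there is a $c>0$ such that
\begin{equation}\label{dioph}
\Big|\sum_iq_i\mu_i(\bm\zeta)\Big|\ge c\,\big(\max_i|q_i|\big)^{-L/\rho},\quad\forall~\bm q\in\mathbb Z^L\setminus\{\bm0\}.
\end{equation}
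The cited results allow any exponent larger than $L/\rho-1$ in place of $L/\rho$. We call such a point \emph{Diophantine}. Its coordinates are algebraically independent over $\mathbb Q$.

By time sharing, it suffices to achieve each of the finitely many vertices of $\mathscr R(\Pi)$ for almost all channels. Fix a vertex and a rational point $(w_\cK,u_\cK,v,j)\in\Pi$ satisfying (\ref{region}). Take the chain from Lemma~\ref{le_chain}. By repeating its members, we may assume that all $N\ds_k$ are integers.

\subsubsection{Choice of Polynomials}

Choose a basis adapted to each of the $2K+2$ chains of subspaces. This gives weighted spaces $\cW_k$, $\cU_k$, $\cV$, and $\cJ$, whose underlying spaces are $\F^{T_k}$, $\F^{T_k}$, $\F^B$, and $\ker\bm G$. The weights depend only on $e_1,\cdots,e_N$. The identity of $\F^{T_k}$, the channel to Bob, and the $k$-th projection of $\ker\bm G$ become filtered matrices
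\[
\bm A_k:\cW_k\to\cU_k,\qquad\bm C_k:\cW_k\to\cV,\qquad\bm D_k:\cJ\to\cU_k.
\]
If $\bm X_k$ is written in the basis of $\cU_k$, Bob's noiseless signal is $\sum_k\bm C_k\bm A_k^{-1}\bm X_k$. The changes of basis affect powers and distances only by constant factors.

Give the dual spaces their dual bases, with weights $N-m_a$. Then $\cA^*(\tau)$ is the annihilator of $\cA(N+1-\tau)$, and transposition preserves admissibility. We claim that generic admissible polynomial matrices $\bm A_k(x),\bm C_k(x),\bm D_k(x)$ have the following properties.
\begin{itemize}
\item[(a)] The polynomial on every link is nonzero, and $\det\bm A_k(x)\ne0$.
\item[(b)] For each $\cS\subseteq\cK$, the map $\cP(\cJ)\to\bigoplus_{k\in\cS}\cP(\cU_k)/\bm A_k\cP(\cW_k)$ induced by the $\bm D_k$ has rank $N\min\{j,\sum_{k\in\cS}(u_k-w_k)\}$.
\item[(c)] The map $(\psi_0,\psi_1,\cdots,\psi_K)\mapsto(\bm C_k^T\psi_0+\bm A_k^T\psi_k)_{k\in\cK}$ from $\cP(\cV^*)\oplus\bigoplus_k\cP(\cU_k^*)$ to $\bigoplus_k\cP(\cW_k^*)$ is surjective.
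\end{itemize}
Property (a) holds because the constant matrices $\bm A_k$ are admissible and invertible. Property (b) follows from Lemma~\ref{le_rank}, whose hypothesis is the full rank of the first map in (\ref{fullrank}). For (c), apply Lemma~\ref{le_rank} to the transposed matrices, using the transpose of the second map in (\ref{fullrank}). The resulting map has full rank. Its domain has dimension $N(B-v)+N(T-\sum_ku_k)$, which by (\ref{region}) is at least the dimension $N(T-\sum_kw_k)$ of its target.

Fix polynomials $p_\ell(x)$ with integer coefficients, one for each link $\ell$, that satisfy (a)--(c). They do not depend on the channel.

\subsubsection{Factorization of the Channel Gains}

Let $\bm\xi=(\xi_\ell)$ collect the link entries of the constant matrices $\bm A_k,\bm C_k,\bm D_k$. We claim that, for almost all channels, the bases can be chosen so that
\begin{equation}\label{factor}
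\xi_\ell=\gamma_\ell\,p_\ell(\theta)\quad\text{for all }\ell,\qquad\text{with }(\bm\gamma,\theta)\text{ Diophantine}.
\end{equation}
By Fubini's theorem, there is a $\theta$ with all $p_\ell(\theta)\ne0$ such that $(\bm\gamma,\theta)$ is Diophantine for almost all $\bm\gamma$. Thus almost every $\bm\xi$ has the form (\ref{factor}).

The channel, described by $\bm H$ and a basis of $\ker\bm G$, is recovered from $\bm\xi$ and invertible basis matrices by the smooth map
\[
\Psi(\bm\xi,\bm R_\cK,\bm R_\cV,\bm R_\cJ)=\big(\bm R_\cV\bm C_k\bm A_k^{-1}\bm R_k^{-1},~\bm R_k\bm D_k\bm R_\cJ^{-1}\big)_{k\in\cK}.
\]
By Lemma~\ref{le_chain}, its image contains almost every channel. Removing a null set from the domain removes only a null set from the image. To see this, note that the critical values are null by Sard's theorem. The regular points are covered by countably many charts in which $\Psi$ is the projection of a box, and in each chart almost every fiber survives by Fubini's theorem. The claim follows.

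Assume (\ref{factor}) from now on. Define the subfields
\[
\mathbb L=\mathbb Q(\bm\gamma,\theta^N)\subseteq\mathbb K=\mathbb Q(\bm\gamma,\theta)\subseteq\F.
\]
By algebraic independence, $1,\theta,\cdots,\theta^{N-1}$ is a basis of $\mathbb K$ over $\mathbb L$. We take all spaces $\cP_m$, $m\le N$, over $\mathbb L$ and embed them in $\mathbb K$ by $x\mapsto\theta$. The actual matrices then act on these spaces as the polynomial matrices with entries $\gamma_\ell p_\ell(x)$. Properties (a)--(c) continue to hold, because the relevant minors are polynomials in $\bm\gamma$ with rational coefficients that are nonzero at $\bm\gamma=(1,\cdots,1)$.

\subsubsection{Coding Scheme}

Choose an $\mathbb L$-basis of $\cP(\cU_k)\subseteq\mathbb K^{T_k}$ that consists of $Nw_k$ \emph{jamming} vectors spanning $\bm A_k\cP(\cW_k)$ and $N(u_k-w_k)$ \emph{data} vectors. Through $\bm D_k$, each data coordinate is a linear functional on $\cP(\cJ)$. By (b) and (\ref{region}), the functionals of the users in any set $\cS$ have rank at least $N\sum_{k\in\cS}\ds_k$.

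By Rado's theorem on independent transversals \cite{rado}, this rank condition lets us select $N\ds_k$ functionals from each user $k$ so that all selected functionals are linearly independent. Call the corresponding data vectors \emph{secret} and the others \emph{open}. With $\bm D$ denoting the stack of the $\bm D_k$, we have
\begin{equation}\label{hidden}
\bigoplus_k\cP(\cU_k)=\bm D\cP(\cJ)+{\text{span}}_{\mathbb L}\{\text{jamming and open vectors}\}.
\end{equation}

Let $r$ be the number of variables in $(\bm\gamma,\theta^N)$. For positive integers $\Delta$ and $Q$, let $\Gamma\subset\mathbb L$ be the set of polynomials in these variables with degree less than $\Delta$ in each variable and with all $\Delta^r$ coefficients in $\{1,\cdots,Q\}$. Then $|\Gamma|=Q^{\Delta^r}$.

In each channel use, user $k$ forms a linear combination of its basis vectors with coefficients in $\Gamma$. We call these coefficients the secret symbols $S_k$, the open symbols $O_k$, and the jamming symbols. The jamming symbols are drawn uniformly and afresh each time. The combination has norm at most $c_\Delta Q$ for a constant $c_\Delta$. The user multiplies it by $\sqrt P/(c_\Delta Q)$, so the power constraint always holds. In the analysis, all symbols are independent and uniform, and $c$ is a sufficiently large integer independent of $\Delta$ and $Q$.

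\subsubsection{Analysis of the Probability of Error}

We first show that Bob's noiseless signal determines all data symbols. Suppose $f_k\in\cP(\cU_k)$, $g_k=\bm A_k^{-1}f_k\in\mathbb K^{T_k}$, and $\sum_k\bm C_kg_k=\bm0$.

Let $\lambda:\mathbb K\to\mathbb L$ extract the coefficient of $\theta^{N-1}$. Under the pairing $(f,g)\mapsto\lambda(fg)$, the annihilator of $\cP_{N-m}$ is $\cP_m$. Indeed, products of elements of these two spaces have degree at most $N-2$. On the other hand, an element of degree $i$ with $m\le i<N$ pairs nontrivially with $\theta^{N-1-i}\in\cP_{N-m}$.

For all $\psi_0\in\cP(\cV^*)$ and $\psi_k\in\cP(\cU_k^*)$, we therefore have
\[
\sum_k\lambda\big((\bm C_k^T\psi_0+\bm A_k^T\psi_k)^Tg_k\big)=\lambda\Big(\psi_0^T\sum_k\bm C_kg_k\Big)+\sum_k\lambda(\psi_k^Tf_k)=0.
\]
By (c), each $g_k$ annihilates $\cP(\cW_k^*)$, so $g_k\in\cP(\cW_k)$. Thus $f_k$ lies in the span of the jamming vectors, as required.

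Next, consider the difference of two unscaled noiseless signals. After multiplication by a fixed common denominator, each entry is an integer polynomial in $(\bm\gamma,\theta)$. Its degree is less than $\Delta+c$ in each $\gamma_\ell$ and less than $N(\Delta+c)$ in $\theta$, and its coefficients are at most $cQ$ in absolute value. It thus involves at most $L=N(\Delta+c)^r$ monomials. Choose
\[
Q=\big\lfloor P^{\rho/(2L+4\rho)}\big\rfloor,\qquad\text{so that}\quad\sqrt P\ge Q^{L/\rho+2}.
\]
By (\ref{dioph}), for fixed $\Delta$, distinct scaled signals are at distance at least a constant times $Q$. Minimum distance decoding hence gives an estimate $Y'$ of $(S_\cK,O_\cK)$ whose error probability vanishes as $P\to\infty$. By Fano's inequality,
\begin{equation}\label{eps1}
\epsilon_1=H(S_\cK,O_\cK|Y')=o(\log P).
\end{equation}

\subsubsection{Analysis of the Information Leakage}

We give Eve the noiseless signal $Z'=\bm G\bm X$. Two unscaled inputs in $\mathbb K^T$ produce the same $Z'$ exactly when their difference lies in the $\F$-span of the columns of $\bm D$. Since $\bm D$ has entries in $\mathbb K$, this is the same as lying in their $\mathbb K$-span. Hence $Z'$ is equivalent to an $\mathbb L$-linear function of the symbols. Let $t\le NT$ be its rank. By (\ref{hidden}), its restriction to the jamming and open symbols also has rank $t$.

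The function is determined by $t$ linear forms with coefficients in $\mathbb Z[\bm\gamma,\theta^N]$, each of which takes at most $(cQ)^{(\Delta+c)^r}$ values. Moreover, there are $t$ non-secret symbols on which it is injective when all other symbols are fixed. Therefore,
\begin{equation}\label{eps2}
\epsilon_2=I(S_\cK;Z')=H(Z')-H(Z'|S_\cK)\le t\big[(\Delta+c)^r\log(cQ)-\Delta^r\log Q\big].
\end{equation}

\subsubsection{Achieved Rates}

The inputs $V_k=(S_k,O_k)$ and outputs $(Y',Z')$ define a DM MAC-WT channel. For it,
\[
I(V_\cS;Y'|V_{\overline\cS})\ge H(V_\cS)-\epsilon_1,\qquad I(V_{\cS'};Z')\le H(O_{\cS'})+\epsilon_2.
\]
Hence (\ref{dm}) is satisfied by
\[
R_k^{\text s}=[H(S_k)-\epsilon_1-\epsilon_2]^+,\qquad R_k^{\text o}=[H(O_k)-\epsilon_1-\epsilon_2]^+,
\]
and by all smaller rates. The actual Eve observes a noisy version of $Z'$, so strong secrecy holds against her as well.

Divide by $\frac\rho2\log P$, and let first $P\to\infty$ and then $\Delta\to\infty$. Each symbol contributes $\Delta^r/(L+2\rho)\to1/N$. By (\ref{eps1}) and (\ref{eps2}), the contributions of $\epsilon_1$ and $\epsilon_2$ vanish. User $k$ thus attains $\ds_k$ secret and $u_k-w_k-\ds_k\ge\dop_k$ open degrees of freedom. This completes the proof of Theorem~\ref{th_main}.

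\section{Proofs of Theorem~\ref{th_simo} and Theorem~\ref{th_sum}}\label{ap_special}

\subsection{Proof of Theorem~\ref{th_simo}}

For almost all channels, any $B$ or fewer columns of $\bm H$ are independent, and so are any $E$ or fewer columns of $\bm G$. Every type, and hence every point of $\Pi$, then satisfies
\begin{equation}\label{simo_bounds}
v\ge\max_{|\cS|\le B}\sum_{k\in\cS}w_k,\qquad j\le\min_{|\cS|\le E}\sum_{k\in\overline\cS}u_k.
\end{equation}
Substituting (\ref{simo_bounds}) in (\ref{region}) gives (\ref{simo}).

Conversely, assume (\ref{simo}) and put $w_k=u_k-\ds_k-\dop_k$. For $\tau$ uniform on $[0,1]$, let $\cW_k=\F$ if $\tau<w_k$ and $\cU_k=\F$ if $\tau<u_k$, and let these spaces be zero otherwise. Take the smallest $\cV$ and the largest $\cJ$ allowed by (\ref{config}). The average type meets both bounds in (\ref{simo_bounds}) with equality, so (\ref{region}) holds.

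\subsection{Proof of Theorem~\ref{th_sum}}

Write $w=\sum_kw_k$ and $u=\sum_ku_k$. We first show that, for almost all channels, every type satisfies
\begin{equation}\label{stable}
v\ge\frac BTw,\qquad j\le\Big(1-\frac ET\Big)u.
\end{equation}
For single-antenna users, this follows by averaging (\ref{simo_bounds}) over the sets of size $B$ and $E$, respectively.

Now assume (\ref{small}), and suppose $v<Bw/T$. The subspaces $\cW_k$ and $\cV$ depend on $\sum_kw_k(T_k-w_k)+v(B-v)$ parameters, and they impose $w(B-v)$ independent linear conditions on $\bm H$. By (\ref{small}) and the Cauchy--Schwarz inequality,
\begin{align*}
(w-v)(B-v)&>\frac{B(T-B)}{T^2}\,w(T-w)\ge\max_kT_k\cdot\Big(w-\frac{w^2}T\Big)\\
&\ge\max_kT_k\cdot\sum_k\Big(w_k-\frac{w_k^2}{T_k}\Big)\ge\sum_kw_k(T_k-w_k).
\end{align*}
There are thus more conditions than parameters, and such subspaces exist only for a null set of $\bm H$. The same argument for $\bm G$ gives $\dim\sum_k\bm G_k\cU_k\ge Eu/T$. This proves (\ref{stable}).

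From (\ref{region}), $\ds+\dop\le u-w\le B$. Combining (\ref{region}) with (\ref{stable}) also gives
\[
1\ge\frac{u-w}B+\frac wT=\frac uT+\Big(\frac1B-\frac1T\Big)(u-w)\ge\frac{\ds}{T-E}+\Big(\frac1B-\frac1T\Big)(\ds+\dop).
\]
Hence (\ref{tradeoff}) is necessary.

Conversely, assume (\ref{tradeoff}). Put $\alpha=(\ds+\dop)/T$ and $\beta=[\ds/(T-E)-\alpha]^+$, so that $\alpha+\beta\le1$. Mix three configurations:
\begin{itemize}
\item with probability $\beta$, all $\cW_k$, $\cU_k$, and $\cV$ are full and $\cJ=\ker\bm G$;
\item with probability $\alpha$, all $\cU_k$ are full, $\cJ=\ker\bm G$, and all $\cW_k$ and $\cV$ are zero;
\item otherwise, all subspaces are zero.
\end{itemize}
The average type has $u_k-w_k=\alpha T_k$, $v=\beta B$, and $j=(\alpha+\beta)(T-E)\ge\ds$. By (\ref{tradeoff}), $\alpha T+\beta B\le B$. Thus (\ref{region}) holds with $\ds_k=\ds T_k/T$ and $\dop_k=\dop T_k/T$, which completes the proof.

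\end{document}
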